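# Teachability Thresholds for Forgetful Black-Box Markov Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for teaching a black-box linear Markov learner scale with $C_\star$, the optimal teaching cost from the worst knowledge state. This quantity can be infinite even when the optimal cost $v$ from the initial state is small. We ask when $C_\star$ can be replaced by $v$. We consider unit costs, countably many states, $A\ge2$ instructions and feature dimension $d\ge5$, and assume that no instruction raises the remaining optimal cost by more than $\kappa$ in expectation. We prove that finite expected cost can be guaranteed if and only if $\kappa<1/(A-1)$, and that the threshold for almost-sure success is $\Theta(1/A+1/d^2)$. Above the second threshold there are families of exactly linear, teachable learners in which every teacher, on some member, fails forever with probability at least $0.9$. For $\kappa$ below a small constant times $1/d^2$, we give a (computationally inefficient) teacher of cost $\tilde O((d^2v)^{1+O(\kappa d^2)})$ at constant confidence. An exponent $1+\Omega(\kappa d^2)$ is necessary when $A\ge4/\kappa$.

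## 1 Introduction

A teacher who does not know how a learner learns has to find out while teaching. The paper *Iterative Machine Teaching for Black-Box Markov Learners* (henceforth IMT) formalizes this as steering a Markov decision process (MDP) to a target state, with transition probabilities linear in an unknown $d$-dimensional parameter. For unit costs it obtains the bound $\tilde O(d^2C_\star^2)$. Its example of failed teaching relies on a misspecified model.

The benchmark $C_\star$ is a supremum over all knowledge states, including those that competent teaching never visits. If the learner can be led arbitrarily far from the target, then $C_\star=\infty$ and the guarantee is empty. One would prefer to compete with $v$, the cost paid from the initial state by a white-box teacher, who knows the parameter.

This is hopeless if a single wrong instruction can do unlimited damage. We therefore study learners that forget gradually: a good instruction saves one step, and a bad one loses at most $\kappa$ steps on average. IMT proposes forgetful learners as a direction for future work. We show that the rate $\kappa$ decides whether black-box teaching is possible at all (table 1).

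| Forgetting rate | Worst-case outcome of black-box teaching |
|---|---|
| $\kappa<\frac1{A-1}$ | random instructions have expected cost linear in $v$ |
| $\kappa\ge\frac1{A-1}$ | every teacher has infinite expected cost |
| $\kappa<\frac1{Kd^2}$ | almost-sure success; cost polynomial in $v$ at constant confidence |
| $\kappa>\frac1{A-1}+\frac8{(d-4)^2}$ | every teacher fails forever with probability at least $0.9$ |

Table 1: Results for unit costs and $d\ge5$. Throughout, $K=2\cdot10^8$.

The thresholds come from a race. In our hard instance, each failed attempt improves the teacher's precision by a factor of only $1+O(1/d^2)$. It also lengthens the remaining task by a factor of up to $(1+\kappa)(1-1/A)$, and a longer task can depend on finer digits of the parameter. When the second factor is larger, the teacher is unlikely ever to catch up.

**Our contributions.**

- We prove a lower bound on the whole tail of the teaching cost (Theorem 2). It holds under both assumptions of IMT, for every positive initialization radius, once $v$ exceeds a constant that depends on that radius, on $d$, and on a slack parameter.
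- We give a teacher whose cost does not involve $C_\star$ when $\kappa<1/(Kd^2)$ (Theorem 1).
- For $d\ge5$, we determine the threshold for finite expected cost exactly, and the threshold for almost-sure success up to a constant factor (Corollary 1).
- We derive lower bounds for finite learners and for epiphany learners, where $C_\star$ is finite (Corollary 3).

## 2 Related Work

**Stochastic shortest paths.** A teaching session is one episode of a linear mixture stochastic shortest path problem (Min et al., 2022). Di et al. (2023) obtain regret $\tilde O(dC_\star\sqrt n+d^2C_\star)$ over $n$ episodes, which improves IMT's bound to $\tilde O(d^2C_\star)$. The lower bound of Min et al. concerns large $n$. In the tabular case, Dann et al. (2023) bring the initial-state value into the leading term, but their bound is still at least $C_\star$. None of these results applies when $C_\star=\infty$.

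**Recoverability.** Our forgetting condition says that all optimal advantages are at most $1+\kappa$. Bounds of this form are standard in imitation learning (Ross et al., 2011; Rajaraman et al., 2021), where an expert is available.

**Limits of feedback.** The closest precedents in spirit are from adaptive control. Guo (1997) showed that a scalar system with an unknown coefficient can be impossible to stabilize when its nonlinearity grows like a fourth power. Xie and Guo (2000) found a critical Lipschitz constant for nonparametric uncertainty. Our thresholds concern linear transition kernels with bounded features, and they tend to zero as $A$ and $d$ grow.

**Techniques.** The hard learner adapts the interleaving strategy for liar games of Spencer and Winkler (1992); see also Gupta and Zhang (2024). Its analysis tracks Bayesian Fisher information, as in the van Trees method (Gill and Levit, 1995). Our algorithm combines specialists (Freund et al., 1997) with tempered posterior sampling. Its analysis follows the decoupling approach of Russo and Van Roy (2016) and Agarwal and Zhang (2022). Comparisons between one-step and trajectory Hellinger distances appear in Jayram (2009) and Foster et al. (2024); we prove the versions we use.

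## 3 Problem Formulation

**Notations.** The set $\mathcal H$ of knowledge states is countable, and the set $\mathcal X$ of instructions has finite size $A\ge2$. The learner starts at $h_0$, and the target $h^\star$ is absorbing. Each instruction costs one unit, so the teaching cost is the hitting time $\tau$ of $h^\star$.

### 3.1 Forgetful Markov Learners

The learner moves according to $h_{t+1}\sim P_{\theta^\ell}(\cdot\mid h_t,x_t)$. Let $V(h)$ be the least expected cost from $h$ when $\theta^\ell$ is known, and let $C_\star=\sup_hV(h)$. We write $Pf(h,x)=\sum_{h'}P_{\theta^\ell}(h'\mid h,x)f(h')$.

**Definition 1 (Forgetting Rate)** *For $\kappa\ge0$, a learner is $\kappa$-forgetful if $PV(h,x)\le V(h)+\kappa$ for all $h$ and $x$.*

**Example 1 (Version space learner)** *The classical version space learner is $0$-forgetful, because an example can only shrink the set of hypotheses left to eliminate.*

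**Example 2 (Ladder learner)** *Let $\mathcal H=\{0,1,2,\dots\}$ and $h^\star=0$. At each positive level one instruction moves the learner down. The others move it up with probability $\kappa\le1$ and otherwise do nothing. Then $V(h)=h$, the learner is $\kappa$-forgetful, and $C_\star=\infty$.*

### 3.2 The Teacher's Objective

A black-box teacher is any randomized rule that chooses $x_t$ from the observed history. It may depend on everything about the problem except $\theta^\ell$. Its aim is to make $\tau$ small for all admissible parameters.

## 4 Preliminaries and Background

We use the two assumptions of IMT, without requiring $C_\star<\infty$.

**Assumption 1 (Teachable Linear Learner)** *For a known feature map $\phi$ with values in $\mathbb R^d$, we have $P_{\theta^\ell}(h'\mid h,x)=\langle\phi(h'\mid h,x),\theta^\ell\rangle$, and $V(h)<\infty$ for every $h$. Moreover $\|\theta^\ell\|_2^2\le d$, and $\|\sum_{h'}\phi(h'\mid h,x)f(h')\|_2\le\sqrt d\,C$ for every $f:\mathcal H\to[0,C]$.*

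**Assumption 2 (Initialization)** *The teacher is given $\theta_0$ with $\|\theta^\ell-\theta_0\|_2\le\delta_0\sqrt d$.*

Let $\mathcal B$ be the set of $\theta$ for which $P_\theta=\langle\phi,\theta\rangle$ is a transition kernel with $h^\star$ absorbing. Put
$$\Lambda_\kappa=(1+\kappa)(1-1/A),$$
so that $\Lambda_\kappa<1$ exactly when $\kappa<1/(A-1)$. Our baseline is the teacher that learns nothing.

**Proposition 1** *For a $\kappa$-forgetful learner satisfying Assumption 1, with $\kappa<1/(A-1)$, uniformly random instructions give $\mathbb E\tau\le V(h_0)/(1-\Lambda_\kappa)$.*

## 5 Teaching Forgetful Markov Learners: Algorithm and Analysis

### 5.1 Algorithm

Algorithm 1 teaches in rounds whose lengths grow geometrically, somewhat faster than the learner forgets. A candidate $\theta$ is *awake* in a round if, under $P_\theta$, some deterministic policy $\pi_\theta$ reaches $h^\star$ from the current state within the round with probability at least $3/4$. Only awake candidates are sampled or reweighted.

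---

**Algorithm 1** Teaching with growing rounds.

**Require:** budget $T\ge8$, bounds $v\ge1$ and $\kappa$.

1. Set $\bar n=\lceil3\cdot10^5d^2\ln T\rceil$, $\rho=\max\{64\kappa,1/\bar n\}$ and $L_k=\lceil ve^{\rho k}\rceil$.
2. Choose $\mathcal N\subseteq\mathcal B$ of size at most $(1+T^2)^d$ such that every $P_\theta$, $\theta\in\mathcal B$, is within total variation $T^{-2}$ of some member, uniformly in $(h,x)$. Let $w$ be uniform on $\mathcal N$.
3. For $k=0,1,\dots$, as long as $L_0+\dots+L_k\le T$:
   - Let $\mu$ be $w$ conditioned on the candidates that are awake for length $L_k$.
   - Draw $\theta\sim\mu$ and follow $\pi_\theta$ for $L_k$ steps. Let $\mathcal L(\theta')$ be the likelihood of these transitions under $\theta'$.
   - For each awake $\theta'$, multiply $w(\theta')$ by $\sqrt{\mathcal L(\theta')}\big/\sum_{\theta''}\mu(\theta'')\sqrt{\mathcal L(\theta'')}$.

If the awake set has weight zero, give $L_k$ arbitrary instructions. In that case, or if the denominator vanishes, leave $w$ unchanged.

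---

### 5.2 Theoretical Analysis for Slow Forgetting

Fix a starting state and a length $L$. Let $\mathbb P^\pi_\theta$ be the law of the trajectory under $\pi$ and $\theta$, and let $\mathcal F$ be the set of trajectories that miss $h^\star$. The next lemma shows that a round is either likely to succeed or informative. Its bound does not depend on $L$. This is essential, since a factor $\log L$ would grow without limit as the rounds lengthen.

**Lemma 1** *Let $\mu$ be a finitely supported distribution on $\mathcal B$ with $\mathbb P_\theta^{\pi_\theta}(\mathcal F)\le1/4$ on its support. For every $\tilde\theta\in\mathcal B$ and independent $\theta,\theta'\sim\mu$,*
$$\mathbb E\sum_{Y\in\mathcal F}\sqrt{\mathbb P^{\pi_\theta}_{\theta'}(Y)\,\mathbb P^{\pi_\theta}_{\tilde\theta}(Y)}\le1-\frac1{10^5d}.$$

**Theorem 1** *Let $\kappa<1/(Kd^2)$. For every $\kappa$-forgetful learner satisfying Assumption 1 with $V(h_0)\le v$, Algorithm 1 achieves*
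$$\Pr(\tau>T)\le K\sqrt{\frac{d^2v\ln T}{T^{1-K\kappa d^2}}}.\tag{1}$$
*Moreover, a single teacher that needs no bound on $V(h_0)$ reaches the target almost surely for every $\kappa$-forgetful learner satisfying Assumption 1.*

For $K\kappa d^2\le1/2$, the cost at confidence $1-\delta$ is therefore $\tilde O\big((d^2v/\delta^2)^{1/(1-K\kappa d^2)}\big)$. For $\kappa=0$ and constant $\delta$, it is $O(d^2v\log(2dv))$, however large $C_\star$ is.

### 5.3 Lower Bounds and Thresholds

The following is our main result.

**Theorem 2** *Let $d\ge5$, $\delta_0>0$ and $\Gamma>1+4/(d-4)^2$. There is $v_0=v_0(d,\delta_0,\Gamma)$ with the following property. Let $A\ge2$, $\kappa\ge1/(A-1)$ and $v\ge v_0$, and put*
$$\alpha=\min\{1,\ \ln\Lambda_\kappa/\ln\Gamma\}\in[0,1].$$
*Then there is a family of $\kappa$-forgetful learners with common $\phi$ and $\theta_0$, each satisfying Assumptions 1 and 2 and $V(h_0)\le v$, such that every teacher has, on some member,*
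$$\Pr(\tau>t)\ge0.9\,\min\Big\{1,\ \frac{v}{v_0\,t^{1-\alpha}}\Big\}\qquad\text{for all }t\ge1.\tag{2}$$

Say that a property of $\tau$ *can be guaranteed* at $(d,A,\kappa)$ if, for every $\phi,\theta_0,\delta_0$, one teacher achieves it on all $\kappa$-forgetful learners satisfying Assumptions 1 and 2. Let $\kappa_c(d,A)$ be the supremum of the $\kappa$ at which $\Pr(\tau<\infty)=1$ can be guaranteed.

**Corollary 1** *Let $d\ge5$ and $A\ge2$. Finite expected cost can be guaranteed if and only if $\kappa<1/(A-1)$. Furthermore,*
$$\max\Big\{\frac1{A-1},\frac1{Kd^2}\Big\}\le\kappa_c(d,A)\le\frac1{A-1}\Big(1+\frac{4A}{(d-4)^2}\Big).$$

Thus, for expected cost, no teacher tolerates more forgetting than the random one. For almost-sure success the same holds up to a factor $1+o(1)$ when $A=o(d^2)$. Once $A$ exceeds a constant times $d^2$, learning the learner does raise the tolerance, but only to order $1/d^2$.

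Below the threshold, forgetting changes the exponent of the cost.

**Corollary 2** *Fix $d\ge5$, $\delta_0>0$, $0<\kappa<1/(Kd^2)$ and $A\ge4/\kappa$. As $v\to\infty$, the least budget that guarantees success with probability $1/2$ whenever $V(h_0)\le v$ lies between*
$$v^{1/(1-\kappa(d-4)^2/15)-o(1)}\quad\text{and}\quad v^{1/(1-K\kappa d^2)+o(1)}.$$

The obstruction persists when $C_\star$ is finite. Recall that an *epiphany learner* jumps to the target with probability $1-\gamma$ at every step.

**Corollary 3** *Let $d\ge5$, $\delta_0>0$ and $\kappa\ge\frac1{A-1}+\frac{10}{(d-4)^2}$. For some $v_0=v_0(d,\delta_0)$, there are families of $\kappa$-forgetful learners satisfying Assumptions 1 and 2 and $V(h_0)\le v_0$, of each of the following kinds.*

1. *Finite learners with arbitrarily large $C_\star$, such that every teacher pays at least $(d-4)^2C_\star/15$ with probability at least $0.9$ on some member.*
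2. *Epiphany learners with any given $\gamma\in(0,1)$, such that every teacher has $\mathbb E\tau\ge0.9/(1-\gamma)$ on some member.*

The first bound matches the $\tilde O(d^2C_\star)$ guarantee of Di et al. up to logarithms, while $V(h_0)$ stays bounded. In the second case, merely waiting for the epiphany costs at most $1/(1-\gamma)$. No black-box teacher improves this guarantee by more than ten percent, although a white-box teacher pays at most $v_0$ for every $\gamma$.

## 6 A Case Study: The Hard Learner

### 6.1 Setup

Let $m=d-2$. The learner has a hidden trait $z\in Q=[-r,r]^m$, where $\bar p:=4mr^2\le1/2$. Its parameter is
$$\theta(z)=(1,\ z,\ \|z\|^2),\qquad\theta_0=\theta(0).$$

It passes through rounds $k=0,1,\dots$. The state records $k$ and everything that has happened in the current round. In round $k$, the cube $Q$ is divided into $N=M_k^m$ congruent cubic *cells*. The integers $M_k,D_k,n_k,b_k$ and the probabilities $\sigma_k$ are fixed in appendix E. A round has four parts, and instructions have an effect only in the first.

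**Lesson ($D=D_k$ steps).** Each cell $c$ has a score $s(c)$, initially $0$. At each step the cells are sorted by decreasing score, with ties broken in a fixed order, and labeled $1,\dots,A,1,\dots,A,\dots$. Instruction $x$ adds $1$ to the scores of the cells labeled $x$ and subtracts $1/(A-1)$ from all others.

**Selection (one step).** Put
$$\beta=D^{-2/3},\qquad\psi(s)=\beta^{-1}\ln(1+e^{\beta s}/N),\qquad D'=e^{D^{-1/3}}(D+D^{2/3}).$$
The learner selects cell $c$ with probability $\psi(s(c))/D'$. With the remaining probability it selects nothing, idles through the exam, and fails.

**Exam ($n_k+mb_k$ steps).** Let $y$ be the center of the selected cell. Each of the first $n_k$ steps raises an *alarm* with probability $\|y-z\|^2$. After an alarm the learner idles through the rest of the exam and fails. If there is no alarm, then for each $i\le m$ it tosses $b_k$ coins with heads probability $1/2+z_i$, and sets $\hat z_i$ to the frequency of heads minus $1/2$. It passes if $\hat z$ lies in the interior of the selected cell.

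**Verdict (one step).** After a pass the learner moves to $h^\star$. After a failure it starts round $k+1$ with probability $\sigma_k$, and otherwise moves to $h^\star$.

### 6.2 Two Properties

The lesson lets the teacher convey any one cell almost perfectly, while no single instruction has much influence.

**Lemma 2** *Let $D\ge8$. Then $0<\psi'<1$, and after any $D$ instructions $\sum_c\psi(s(c))\le D'$. A teacher who always gives the label of $c$ has $c$ selected with probability at least $1-D^{-1/3}(2+\ln N)$.*

The alarms reveal $z$ only slowly. Let $\nu$ be the density $\prod_ir^{-1}\cos^2(\pi z_i/2r)$ on $Q$, and consider the following game with $z\sim\nu$. In round $k=0,1,\dots$, a player chooses $y_k\in Q$ based on the past. It then observes a geometric variable $\xi_k\ge1$ with success probability $\|y_k-z\|^2$.

**Lemma 3** *Let $m\ge3$, $I_0=m\pi^2/(4r^2)$ and $B=1+\frac4{(m-2)^2(1-\bar p)}$. Every randomized player has $\Pr(\xi_k>n)\le4I_0B^k/n$ for all $k\ge0$ and $n\ge1$.*

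## 7 Conclusion

Exact linearity, teachability and a close initial estimate do not suffice for black-box teaching, even when each mistake does little harm. For unit costs and $d\ge5$, the critical forgetting rate is $1/(A-1)$ for finite expected cost and $\Theta(1/A+1/d^2)$ for eventual success. Beyond the latter rate, the dependence on $C_\star$ in existing guarantees cannot be replaced by any function of the initial optimal cost.

## A Appendix

Sections C and D prove Lemma 1 and Theorem 1. Section E proves Theorem 2 and Lemmas 2 and 3. Section F proves the remaining statements, and section G lists the standard results we use.

## B Additional Discussions

**Limitations.** We treat unit costs, and the lower bounds need $d\ge5$. Forgetting is bounded in expectation, so an individual transition of the hard learner can raise $V$ by more than $\kappa$. That learner is a worst-case construction and is not meant as a model of a person. Algorithm 1 needs a bound on $\kappa$ and uses a net of size exponential in $d$. Our upper and lower bounds do not match in their dependence on the confidence level.

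**Future directions.** We do not know whether $\kappa_c(d,A)=1/(A-1)$ exactly when $d$ is large compared with $A$. The threshold under an almost-sure bound on the increase of $V$ is also open.

## C Proof of Lemma 1

Write $H^2(p,q)=1-\sum\sqrt{pq}=\frac12\sum(\sqrt p-\sqrt q)^2$. In Steps 1–3 we fix a policy and drop it from the notation. Expectations there are under $\mathbb P_{\tilde\theta}$. For a trajectory, define
$$S_\theta=\sum_{t<L}H^2\big(P_\theta(\cdot\mid h_t,x_t),P_{\tilde\theta}(\cdot\mid h_t,x_t)\big).$$

**Step 1.** *If $\theta-\tilde\theta=\sum_ja_j(\theta_j-\tilde\theta)$ with $\|a\|_2\le1$, then $S_\theta\le9\sum_jS_{\theta_j}$.*

Let $p,p_j,q$ be the probabilities of one transition under $\theta,\theta_j,\tilde\theta$. Put $e=\sqrt p-\sqrt q$, $e_j=\sqrt{p_j}-\sqrt q$ and $E^2=\sum_je_j^2$. Since $p_j-q=2\sqrt q\,e_j+e_j^2$, linearity gives
$$|e|(\sqrt p+\sqrt q)=|p-q|\le2\sqrt q\,E+E^2.$$
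If $|e|>E$, then $E<\sqrt p+\sqrt q$, so the right side is at most $3E(\sqrt p+\sqrt q)$. Hence $e^2\le9E^2$ in all cases. Now sum over next states and over steps.

**Step 2.** *For every $\theta\in\mathcal B$, $\mathbb E\min\{1,S_\theta\}\le4H^2(\mathbb P_\theta,\mathbb P_{\tilde\theta})$.*

Let $Z=\sqrt{\mathbb P_\theta/\mathbb P_{\tilde\theta}}$ and abbreviate $H^2=H^2(\mathbb P_\theta,\mathbb P_{\tilde\theta})$. Then $\mathbb EZ=1-H^2$ and $\mathbb EZ^2\le1$, so $\mathbb E(1-Z)^2\le2H^2$. Conditioning step by step and using $(1-u)e^u\le1$ gives $\mathbb E[Ze^{S_\theta}]\le1$. Therefore $\mathbb E[ZS_\theta]\le H^2$. Finally, $1\le2Z+(1-Z)^2$ implies $\min\{1,S_\theta\}\le2ZS_\theta+(1-Z)^2$.

**Step 3.** *If $\mathbb P_\theta(\mathcal F)\le1/4$, then $\mathbb P_{\tilde\theta}(\mathcal F)\le1/2+32\,\mathbb E\min\{1,S_\theta\}$.*

Let $\mathbb Q$ use $P_\theta$ at step $t$ if the terms of $S_\theta$ up to and including $t$ sum to at most $1/32$, and use $P_{\tilde\theta}$ otherwise. On every trajectory, the one-step squared Hellinger distances $u_t$ between $\mathbb Q$ and $\mathbb P_{\tilde\theta}$ sum to at most $1/32$. We have
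$$\mathbb E\Big[\sqrt{\mathbb Q/\mathbb P_{\tilde\theta}}\Big/\prod_t(1-u_t)\Big]=1,\qquad\prod_t(1-u_t)\ge\frac{31}{32}.$$
So $H^2(\mathbb Q,\mathbb P_{\tilde\theta})\le1/32$, and the total variation distance is at most $\sqrt{2/32}=1/4$. Since $\mathbb Q=\mathbb P_\theta$ on $\{S_\theta\le1/32\}$, we get $\mathbb P_{\tilde\theta}(\mathcal F,\,S_\theta\le1/32)\le1/2$. Markov's inequality bounds the probability of $S_\theta>1/32$.

**Step 4.** Draw $\theta_1,\dots,\theta_{16d}$ independently from $\mu$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{16d}$ onto the row space of the matrix with columns $\theta_j-\tilde\theta$. By symmetry $\mathbb E\Pi_{11}\le1/16$, so $\Pi_{11}\le1/2$ with probability at least $7/8$. On this event,
$$\theta_1-\tilde\theta=\sum_{j\ge2}a_j(\theta_j-\tilde\theta),\qquad a_j=\frac{\Pi_{j1}}{1-\Pi_{11}},\qquad\|a\|_2^2=\frac{\Pi_{11}}{1-\Pi_{11}}\le1.$$

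Put $f=\mathbb E\,\mathbb P^{\pi_\theta}_{\tilde\theta}(\mathcal F)$ and $\bar H=\mathbb E\,H^2(\mathbb P^{\pi_\theta}_{\theta'},\mathbb P^{\pi_\theta}_{\tilde\theta})$. Steps 1–3, applied to the policy $\pi_{\theta_1}$, give
$$f\le\tfrac18+\tfrac12+32\cdot9\cdot4\cdot16d\,\bar H.$$
Thus either $f\le7/8$ or $\bar H\ge1/(73728d)$. The left side of the lemma is at most $1-\bar H$. By Cauchy–Schwarz it is also at most $\sqrt f$. Either case proves the claim. $\square$

## D Proof of Theorem 1

**The net.** On the span of $\mathcal B$, consider the seminorm $\sup_{h,x}\sum_{h'}|\langle\phi(h'\mid h,x),\cdot\rangle|$. The set $\mathcal B$ lies in its unit ball. By the volume argument, a maximal $2T^{-2}$-separated subset has at most $(1+T^2)^d$ points, so $\mathcal N$ exists. Let $\tilde\theta\in\mathcal N$ approximate $\theta^\ell$. The laws of the entire run under $\tilde\theta$ and $\theta^\ell$ differ by at most $1/T$ in total variation.

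Let $n$ be the number of rounds, where we let the algorithm continue after absorption. Put $\lambda_k=ve^{\rho k}$, and let $V_k$ be the value of $V$ at the start of round $k$. Call the round *good* if $V_k\le\lambda_k/8$. In a good round, the optimal policy misses the target with probability at most $1/8$ under $\theta^\ell$, by Markov's inequality. Under $\tilde\theta$ this probability is at most $1/8+1/T\le1/4$. So $\tilde\theta$ is awake in every good round.

**Many awake rounds imply success.** Suppose the data come from $\tilde\theta$. The weights always sum to one, and $w(\tilde\theta)$ stays positive almost surely. When $\tilde\theta$ is asleep its weight is unchanged. When it is awake, $1/w(\tilde\theta)$ is multiplied by $\sum_{\theta'}\mu(\theta')\sqrt{\mathcal L(\theta')/\mathcal L(\tilde\theta)}$.

Let $a_k$ count the rounds before $k$ in which $\tilde\theta$ is awake. By Lemma 1,
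$$\mathbf 1\{\text{target not reached before round }k\}\;w_k(\tilde\theta)^{-1}\big(1-10^{-5}/d\big)^{-a_k}$$
is a supermartingale that starts at or below $|\mathcal N|$. Hence failure together with $a_n\ge\bar n$ has probability at most $(1+T^2)^dT^{-3d}\le2/T$. Under $\theta^\ell$ this event has probability at most $3/T$.

**Many rounds are good.** Now work under $\theta^\ell$, and put $X_k=V_k/\lambda_k+1/64$. Since $L_k\le2\lambda_k$ and $64\kappa\le\rho\le1$, Definition 1 gives
$$\mathbb E[X_{k+1}\mid\text{past}]\le e^{-\rho}\Big(X_k+2\kappa+\frac{e^\rho-1}{64}\Big)\le e^{-\rho}\Big(X_k+\frac\rho{16}\Big).$$
This is at most $e^{3\rho}X_k$ always, and at most $e^{-\rho/2}X_k$ if the round is not good. Let $G_k$ count the good rounds before $k$. Then $X_k\exp(\rho k/2-7\rho G_k/2)$ is a supermartingale. As $\mathbb EX_0\le65/64$ and $X_n\ge1/64$,
$$\Pr(G_n<\bar n)\le65\exp(7\rho\bar n/2-\rho n/2).$$

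By the maximality of $n$, we have $T<\sum_{k\le n}L_k\le4ve^{\rho n}/\rho\le4v\bar ne^{\rho n}$. Also $\rho\bar n\le1+64\kappa\bar n$ and $\bar n\le4\cdot10^5d^2\ln T$. Since $G_n\le a_n$,
$$\Pr(\tau>T)\le\frac3T+65e^{7/2}\,T^{9\cdot10^7\kappa d^2}\sqrt{\frac{4v\bar n}T},$$
which implies (1).

**Almost-sure success.** The argument also covers a random initial state whose expected value under $V$ is at most $v$. Restart the algorithm at deterministic times $t_1=0$ and $t_{j+1}=t_j+T_j$. In run $j$, use $v_j=j+\kappa t_j$, and choose $T_j$ so that the right side of (1) is at most $1/j$. For $j\ge V(h_0)$ we have $\mathbb EV(h_{t_j})\le v_j$. Hence $\Pr(\tau=\infty)\le1/j$ for all large $j$. $\square$

## E Proof of Theorem 2

**Step 1: parameters.** Choose $r>0$ so small that $\bar p\le\min\{1/2,\delta_0^2\}$ and the constant $B$ of Lemma 3 is less than $\Gamma$. Define
$$\eta_k=\frac{10^{-3}}{(k+1)^2},\qquad n_k=\Big\lceil\frac{4I_0B^k}{\eta_k}\Big\rceil,\qquad M_k=\Big\lceil\sqrt{\Gamma n_k/\eta_k}\Big\rceil,\qquad\omega_k=\frac{r\eta_k}{mM_k}.$$
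Note that $\sum_k\eta_k<0.002$. With $\Lambda=\min\{\Lambda_\kappa,\Gamma\}=\Gamma^\alpha$, put
$$\Delta_k=\tfrac12\max\{v\Lambda^k,v_0\Gamma^k\},\qquad D_k=\lceil\Delta_k\rceil,\qquad b_k=\Big\lfloor\frac{\eta_k\Delta_k}{2m}\Big\rfloor,\qquad\sigma_k=(1-4\eta_k)\frac{\Lambda\Delta_k}{\Delta_{k+1}}.$$
Since $\Lambda\le\Delta_{k+1}/\Delta_k\le\Gamma$, each $\sigma_k$ is a probability.

Let $\epsilon_k=2m\exp(-2b_k\omega_k^2)$. We take $v_0\ge2\Gamma$ so large that, for all $k$,
$$n_k+3\le\frac{\eta_k\Delta_k}2,\qquad\frac{2+m\ln M_k}{\Delta_k^{1/3}}\le\frac{\eta_k}{8\Gamma},\qquad\epsilon_k\le\frac{\eta_k}{8\Gamma\Delta_k}.\tag{3}$$
To see that this is possible, note that $n_k$, $M_k^2$ and $\omega_k^{-2}$ are $O((k+1)^8B^k)$, with constants depending only on $d,\delta_0,\Gamma$. So (3) holds once $\Delta_k\ge3$ and $\Delta_k/\ln\Delta_k$ exceeds such a constant times $(k+1)^{11}B^k$. This is true for large $v_0$, because $\Delta_k\ge v_0\Gamma^k/2$ and $\Gamma>B$.

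Round $k$ has the deterministic length $R_k=D_k+n_k+mb_k+2$. By (3), $\Delta_k<R_k\le(1+\eta_k)\Delta_k$.

Call $z$ *regular* if, for every $k$, each coordinate of $z$ is at distance at least $\omega_k$ from all the points $-r+2rj/M_k$, $0\le j\le M_k$. The marginal densities of $\nu$ are at most $1/r$. So irregular points have $\nu$-probability at most $\sum_k2m\omega_kM_k/r<0.004$. Our family consists of the learners $\theta(z)$ with $z$ regular.

**Step 2: linearity and closeness.** Let $\mathbf e=(1,0,\dots,0)$. A transition whose probability $q$ does not depend on $z$ has feature $q\mathbf e$. Every other step has two outcomes, with features $\mathbf a$ and $\mathbf e-\mathbf a$. For an alarm, $\mathbf a=(\|y\|^2,-2y,1)$. For a coin in coordinate $i$, $\mathbf a=(1/2,e_i,0)$, where $e_i$ is the $i$th unit vector of $\mathbb R^m$.

For $f:\mathcal H\to[0,C]$, the vector $\sum_{h'}\phi(h'\mid h,x)f(h')$ lies in $C\cdot\mathrm{conv}\{0,\mathbf a,\mathbf e-\mathbf a,\mathbf e\}$. Since $\|y\|^2\le1/8$, its norm is at most $\sqrt3\,C$. Moreover $\|\theta(z)\|^2\le2$ and $\|\theta(z)-\theta_0\|^2\le2\|z\|^2\le\delta_0^2$.

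**Step 3: white-box teaching is cheap.** Fix a regular $z$, and let $c_z$ be its cell in round $k$. By Hoeffding's inequality, $\hat z$ misses the interior of $c_z$ with probability at most $\epsilon_k$. Therefore any other selected cell passes with probability at most $\epsilon_k$.

The center of $c_z$ is at squared distance at most $mr^2/M_k^2\le1/(8M_k^2)$ from $z$. So $c_z$, if selected, passes with probability $g_k\ge1-\eta_k/(8\Gamma)-\epsilon_k$.

By Lemma 2 and (3), the teacher who always gives the label of $c_z$ fails round $k$ with probability at most $3\eta_k/(8\Gamma)$. Let $W_k$ be the value of $V$ at the start of round $k$. Since $\eta_k$ decreases and $\Delta_{k+i}\le\Gamma^i\Delta_k$,
$$W_k\le(1+\eta_k)\Delta_k\sum_{i\ge0}(3\eta_k/8)^i\le(1+2\eta_k)\Delta_k.\tag{4}$$
Thus $V$ is finite everywhere and $V(h_0)\le2\Delta_0=v$. Assumptions 1 and 2 hold.

**Step 4: the learner is $\kappa$-forgetful.** Outside the lessons instructions have no effect, so $PV=V-1$ away from the target. For a state $h$ in round $k$, let $R(h)$ be the number of steps left in the round. Let $U(h)$ be the largest achievable probability of passing the round from $h$. Then
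$$V(h)=R(h)+(1-U(h))\,\sigma_kW_{k+1}.\tag{5}$$

Suppose that $j\ge0$ lesson steps remain at $h$. The highest final score attainable for $c_z$ is exactly $s(c_z)+j$. Since other cells pass with probability at most $\epsilon_k$,
$$0\le U(h)-g_k\,\frac{\psi(s(c_z)+j)}{D'}\le\epsilon_k.$$
One instruction lowers $s(c_z)+j$ by at most $1+\frac1{A-1}=\frac A{A-1}$. Using $\psi'<1$, $D'\ge\Delta_k$ and (3), we obtain, at every lesson step,
$$U(h)-PU(h,x)\le\frac A{(A-1)\Delta_k}+\epsilon_k\le\frac A{A-1}\cdot\frac{1+\eta_k}{\Delta_k}.$$
Combining this with (4) and (5),
$$
\begin{aligned}
1+PV(h,x)-V(h)&=\big(U(h)-PU(h,x)\big)\sigma_kW_{k+1}\\
&\le\frac{A\Lambda}{A-1}(1+\eta_k)(1+2\eta_k)(1-4\eta_k)\le1+\kappa.
\end{aligned}\tag{6}
$$

**Step 5: black-box teaching fails.** Fix a teacher. First run it on the modified learner in which every $\sigma_k$ equals $1$, with $z\sim\nu$. Let $\mathcal E$ be the event that every round has either an empty selection or an alarm.

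A player of the game in Lemma 3 can simulate this run, because the transition probabilities in lessons and selections do not depend on $z$. When a cell is selected, the player guesses its center and places the alarm at exam step $\xi_k$. After an empty selection, it guesses $0$ and ignores the answer. The simulation is exact until the first round with $\xi_k>n_k$. Hence
$$\Pr(\mathcal E^c)\le\sum_k\Pr(\xi_k>n_k)\le\sum_k\eta_k<0.002.$$
Consequently some regular $z$ has $\Pr(\mathcal E\mid z)\ge0.99$. Fix this $z$.

Now restore the actual $\sigma_k$. The probability of each history that ends on entering round $k$ is multiplied by $\prod_{j<k}\sigma_j$. Therefore
$$\Pr(\text{round }k\text{ is entered})\ge0.99\cdot0.992\cdot\frac{\Lambda^k\Delta_0}{\Delta_k}\ge0.9\min\Big\{1,\frac v{v_0}\Gamma^{-k(1-\alpha)}\Big\}.\tag{7}$$
Given $t\ge1$, take $k=\lfloor\log_\Gamma t\rfloor$. Entering round $k$ forces $\tau>\Delta_k\ge\Gamma^{k+1}>t$. Since $\Gamma^k\le t$, inequality (7) gives (2). $\square$

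### Proof of Lemma 2

With $u=e^{\beta s}/N$, we have $\psi'=u/(1+u)\in(0,1)$, which is increasing in $s$. Also $\psi'\le\ln(1+u)=\beta\psi$ and $\psi''\le\beta\psi'\le\beta^2\psi$. In particular $\psi(s+1)\le e^\beta\psi(s)\le2\psi(s)$. For $|\zeta|\le1$, Taylor's theorem gives
$$\psi(s+\zeta)\le(1+\beta^2)\psi(s)+\psi'(s)\zeta.$$

Let $s_1\ge\dots\ge s_N$ be the sorted scores, and let $\zeta_i$ be their increments in one step. The increments of each complete block of $A$ cells sum to zero, so every partial sum $\zeta_1+\dots+\zeta_j$ is at most $1$. The numbers $\psi'(s_i)$ are positive and nonincreasing in $i$. Summation by parts gives $\sum_i\psi'(s_i)\zeta_i\le\psi'(s_1)\le1$.

Hence $\Phi_t=\sum_c\psi(s(c))$ satisfies $\Phi_{t+1}\le(1+\beta^2)\Phi_t+1$. Since $\Phi_0\le1/\beta$, we get $\Phi_D\le e^{\beta^2D}(D+1/\beta)=D'$.

Finally, always giving the label of $c$ yields $s(c)=D$. The last claim follows from $\psi(D)\ge D-\beta^{-1}\ln N$ and $1\ge D/D'\ge1-2D^{-1/3}$. $\square$

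### Proof of Lemma 3

By conditioning on its randomness, we may assume the player is deterministic. Put $p_j=\|y_j-z\|^2\le\bar p$. The square root of the joint density of $z$ and $\xi_0,\dots,\xi_{k-1}$ is
$$F_k(z)=\sqrt{\nu(z)}\prod_{j<k}\|y_j-z\|\,(1-p_j)^{(\xi_j-1)/2}.$$
For each outcome sequence, $F_k$ extended by zero is Lipschitz on $\mathbb R^m$ and supported in $Q$. Define
$$I_k=\sum_{\xi_0,\dots,\xi_{k-1}}\int\|\nabla F_k\|^2\,dz.$$
For $k=0$ this equals $m\pi^2/(4r^2)$, as in the statement. Apply Lemma 4 to each outcome sequence, centered at the guess $y_k$ that it determines. This gives
$$\mathbb E[1/p_k]=\sum_{\xi_0,\dots,\xi_{k-1}}\int\frac{F_k^2}{\|y_k-z\|^2}\,dz\le\frac{4I_k}{(m-2)^2}.\tag{8}$$

Write $F_{k+1}=F_k\,q_\xi$, where $q_\xi^2=p_k(1-p_k)^{\xi-1}$. For $z\ne y_k$ we have $\sum_\xi q_\xi^2=1$, and hence $\sum_\xi q_\xi\nabla q_\xi=0$. The geometric law has Fisher information $1/(p^2(1-p))$, and $\|\nabla p_k\|^2=4p_k$. So $\sum_\xi\|\nabla q_\xi\|^2=1/(p_k(1-p_k))$. Expanding $\|\nabla F_{k+1}\|^2$ and using (8),
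$$I_{k+1}=I_k+\mathbb E\Big[\frac1{p_k(1-p_k)}\Big]\le BI_k.$$
Therefore $\Pr(\xi_k>n)=\mathbb E(1-p_k)^n\le\mathbb E[1/(np_k)]\le4I_0B^k/n$. $\square$

## F Proofs of Proposition 1 and the Corollaries

**Proposition 1.** By Lemma 5, at every state other than $h^\star$ some instruction has $PV=V-1$. Under a uniform instruction, the drift of $V$ is therefore at most $-1/A+\kappa(1-1/A)=\Lambda_\kappa-1$. Thus $V(h_{t\wedge\tau})+(1-\Lambda_\kappa)(t\wedge\tau)$ is a nonnegative supermartingale. Let $t\to\infty$. $\square$

**Corollary 1.** The right side of (2) is not summable over $t$ for any $\alpha\ge0$. Together with Proposition 1, this proves the first claim. The lower bound on $\kappa_c$ follows from Proposition 1 and Theorem 1. If $\kappa$ exceeds the stated upper bound, then $\Lambda_\kappa>1+4/(d-4)^2$. Taking $\Gamma=\Lambda_\kappa$ gives $\alpha=1$, and hence $\Pr(\tau=\infty)\ge0.9$. $\square$

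**Corollary 2.** The upper bound follows from (1). For the lower bound, take $\Gamma=1+5/(d-4)^2$. We have $\Lambda_\kappa\ge(1+\kappa)(1-\kappa/4)\ge1+\kappa/2$, so $\ln\Lambda_\kappa\ge\kappa/3$. Hence $\alpha\ge\alpha':=\kappa(d-4)^2/15$. By (2), $\Pr(\tau>t)\ge0.9$ whenever $1\le t\le(v/v_0)^{1/(1-\alpha')}$. $\square$

**Corollary 3.** Take $\Gamma=1+5/(d-4)^2$ and $v=v_0$. Then $\alpha=1$ and $\Delta_k=v_0\Gamma^k/2$.

For part 1, set $\sigma_J=0$ and delete all later rounds. The state space becomes finite, and Steps 2–4 of section E remain valid. By (4) and (5), $\Delta_J\le C_\star\le3\Delta_J$. By (7), round $J$ is entered with probability at least $0.9$. On this event, for large $J$,
$$\tau\ge\sum_{k\le J}\Delta_k\ge\frac{\Delta_J}{\Gamma-1}\ge\frac{(d-4)^2}{15}C_\star.$$

For part 2, replace $\phi$ by $\gamma\phi+(1-\gamma)\mathbf 1\{h'=h^\star\}\mathbf e$. The norm bound is preserved by convexity, and optimal values can only decrease. With the same function $U$, equation (5) becomes
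$$V^\gamma(h)=\sum_{i<R(h)}\gamma^i+\gamma^{R(h)}(1-U(h))\,\sigma_kW^\gamma_{k+1}.$$
So the quantity in (6) is multiplied by $\gamma^{R(h)}W^\gamma_{k+1}/W_{k+1}\le1$, and the learner is still $\kappa$-forgetful. Each history of $t$ steps that avoids the target has its probability multiplied by $\gamma^t$. Hence $\Pr(\tau>t)\ge0.9\gamma^t$, and summing over $t\ge0$ finishes the proof. $\square$

## G Additional Theorems and Lemmas

**Lemma 4 (Hardy's inequality)** *For $m\ge3$, $y\in\mathbb R^m$ and every compactly supported Lipschitz function $F$ on $\mathbb R^m$,*
$$\int\frac{F(z)^2}{\|z-y\|^2}\,dz\le\frac4{(m-2)^2}\int\|\nabla F(z)\|^2\,dz.$$

**Lemma 5 (Strauch, 1966)** *In an MDP with countably many states, finitely many actions and nonnegative costs, the optimal total cost satisfies the Bellman equation, and a stationary policy attaining the minimum in that equation is optimal. In our setting, $V(h)=1+\min_xPV(h,x)$ for $h\ne h^\star$.*
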